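# Crossing Chords: Affine Inlier Rate Estimation Below the RANSAC Exponent under Random Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fraction $p$ of the matches between two images follow an affine map, RANSAC draws about $p^{-3}$ samples before one is correct. We show that the inlier rate and the map can both be found in less time than it takes to draw these samples. We assume independent matches, outliers of bounded density, source points in general position, and inlier noise at most a small constant times $p^{\gamma}$, where $1/2<\gamma\le 2/3$. The running time is then $O(p^{-(4-2\gamma)}\log(2/p))$, with exponent $8/3$ at $\gamma=2/3$. The algorithm is given neither $p$ nor the noise level. It reads only $O(1/p)$ matches, which contain a constant number of inliers. We prove that these exponents are optimal among voting schemes, using an estimate for the X-ray transform.

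For affine maps from $\mathbb R^d$ to $\mathbb R^c$ with $d,c\ge2$, bounded source density and sufficiently small noise, we lower RANSAC's exponent $d+1$ to a value that tends to $\lceil d/2\rceil+1$ as $c$ grows. For planar maps with bounded first and second derivatives, including such homographies, we estimate the rate in near-linear time from $O(p^{-13/8})$ matches, when the noise is at most a small constant times $p^{9/16}$.

## 1. Introduction

Recovering a transformation from point matches becomes expensive when most of the matches are wrong. If a fraction $p$ of them are *inliers*, and $s$ matches determine a transformation, then about $p^{-s}$ random samples must be drawn before one contains no *outlier*. This exponent has been the benchmark for robust fitting since RANSAC [9].

Litman, Korman, Bronstein and Avidan [13] proposed to estimate the inlier rate first, and to search for the transformation afterwards. Their estimator is evaluated on a net that covers the entire space of transformations. This raises a basic question. Must an estimate of the inlier rate pay for a search through the hypotheses, or can it be obtained for less?

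We show that for affine maps it can be obtained for less, and that the transformation then comes at no additional cost. Our main interest is the hardest regime, in which there are only $N=O(1/p)$ matches. The inliers are then a handful of scattered points, too few to be exposed by averaging or by sampling nearby matches.

To see the idea, regard each match as a point in $\mathbb R^4$ and stretch a thread, which we call a *chord*, through every two of them. The inliers lie on a plane, so their chords cross one another. Other chords almost always miss, because they have four dimensions in which to do so. Now cut the space into cells of side $w$. Tracing all the chords costs $N^2/w$, and about $N^4w^2$ pairs of chords share a cell by accident. At $w=N^{-2/3}$ both quantities equal $N^{8/3}$. The inliers can be counted from this list of near-crossings, and almost all of the $N^3$ minimal samples are never formed.

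### 1.1. Prior work

**Sampling techniques** The randomized Hough transform [21] and Latent RANSAC [12] store hypotheses and wait for them to coincide. The latter handles a hypothesis in constant time, but still draws about $p^{-s}$ minimal samples. Arias-Castro and Wang [3] analyze RANSAC for subspace recovery. Hardt and Moitra [11] give a faster algorithm when the inlier rate exceeds the ratio of the subspace dimension to the ambient dimension, a condition that fails as $p\to0$. Local sampling [15] helps when inliers are numerous enough to have inlier neighbors, and we borrow it in Section 4.2.

**Global search techniques** Exact methods [16] enumerate tuples at least as large as a minimal sample. Nets [13] and hierarchical voting [1] subdivide the parameter space. To separate a constant number of inliers from $1/p$ uniform outliers, their resolution must be about $\sqrt p$. With six parameters, this again gives $p^{-3}$ cells. Worst-case hardness of consensus maximization is studied in [6]. The hardness of related exact geometric problems is being revisited after the refutation of the 3SUM hypothesis (see [8]). We use none of those developments.

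**Collision techniques** Splitting a sparse linear dependency into two halves is a classical device in decoding [19]. The closest earlier work is that of Price, Silwal and Zhou [17], who combine such a split with a net of real coefficients for sparse regression, at a cost that depends on the requested additive accuracy. Section 4.1 follows this pattern, but balances the resolution of the net against accidental collisions. Crossing segments are used in 4PCS [2], to find copies of a given four-point base whose crossing ratios are known. In our problem no base is given. The count $M^{4/3}$ for crossings among $M$ curves in $\mathbb R^4$ is familiar from incidence geometry [10].

To our knowledge, no earlier algorithm for planar affine maps has a proven exponent below $3$ with a constant number of inliers, even for uniform outliers and no noise.

### 1.2. Contributions

The following results assume independent matches and outliers of bounded density, in the generative model of [13].

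Our main result (Theorem 1) estimates the inlier rate and a planar affine map from $O(1/p)$ matches with time exponent $4-2\gamma<3$. It requires noise at most a small constant times $p^\gamma$, for a fixed $\gamma\in(1/2,2/3]$. The distribution of source points is arbitrary, provided it gives no mass to lines. Second, this trade-off between noise and time is optimal among voting schemes whose voters are tuples of at most three matches (Theorem 2).

We then give two extensions. For affine maps from $\mathbb R^d$ to $\mathbb R^c$ with $d,c\ge 2$, bounded source density and small noise, we save $e(c-1)/(e+c)$ in the exponent, where $e=\lfloor d/2\rfloor$ (Theorem 3). For smooth planar maps with small noise, we estimate the rate from $O(p^{-13/8})$ matches without any parametric model (Theorem 4). We do not improve the exponent for homographies when only $O(1/p)$ matches are available.

## 2. Method

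The method first lists the small sets of matches that nearly fit an affine map (Section 2.1). It then reads the inlier rate and the transformation from this list (Section 2.2). Nothing in this section depends on a probabilistic model.

**Preliminary definitions** A match is a pair $m=(x,y)\in[0,1]^d\times[0,1]^c$, with *source* $x$ and *target* $y$. The *planar* case is $d=c=2$. The error of $m$ under a map $t$ is $\mathrm{err}(t,m)=\|y-t(x)\|_2$. Source points are in general position: no $d+1$ of them lie on a hyperplane. Time is measured on a real RAM with rounding.

A *basis* $B$ is a set of $d+1$ matches, and $t_B$ is the affine map that fits them exactly. A *circuit* $Q$ is a set of $d+2$ matches. Its sources have an affine dependency $\alpha\neq0$, unique up to scale, with $\sum_i\alpha_i=0$ and $\sum_i\alpha_ix_i=0$. The *defect* of $Q$ is

$$\Delta(Q)=\Big\|\sum_{i\in Q}\alpha_iy_i\Big\|_2\Big/\|\alpha\|_1 .$$

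Every affine $t$ satisfies $\sum_i\alpha_it(x_i)=0$, and therefore

$$\Delta(Q)\le\max_{i\in Q}\mathrm{err}(t,m_i). \tag{1}$$

Call $i$ a *pivot* of $Q$ if $|\alpha_i|$ is maximal. By Cramer's rule, this means that $Q\setminus\{i\}$ has the largest source volume among the bases in $Q$. Applying the same identity to $t=t_{Q\setminus\{i\}}$ gives, for a pivot,

$$\mathrm{err}(t_{Q\setminus\{i\}},m_i)=\frac{\|\alpha\|_1}{|\alpha_i|}\Delta(Q)\le(d+2)\Delta(Q). \tag{2}$$

### 2.1. Listing the consistent quadruples

We begin by splitting a dependency into halves without amplifying the noise.

**Lemma 1.** *Let $\alpha\in\mathbb R^{2j}$ have sum zero, and let $\sigma$ be the sum of its $j$ largest entries. Then $\sigma\ge\|\alpha\|_\infty/2$.*

*Proof.* Let $\theta$ be a median of the entries. The other $j$ entries sum to $-\sigma$, so

$$2\sigma=\sum_i|\alpha_i-\theta|\ge\max_i\alpha_i-\min_i\alpha_i\ge\|\alpha\|_\infty. \qquad\square$$

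In the planar case, the *chord* of matches $a,b$ is the extended segment

$$(x_{ab}(\lambda),y_{ab}(\lambda))=(1-\lambda)m_a+\lambda m_b,\qquad \lambda\in[-1,2].$$

Algorithm 1 discretizes only the target plane and computes crossings in the source plane exactly. For this reason it needs no assumption on how the sources are spread.

> **input:** $N$ planar matches; tolerance $0<w\le1$
> **output:** All quadruples $Q$ with $\Delta(Q)\le w$
>
> 1. Cover the target plane by the closed squares of side $14w$ with corners in $7w\mathbb Z^2$.
> 2. For each chord $ab$ and each square $U$ met by $y_{ab}$, store under $U$ the source segment $\{x_{ab}(\lambda):y_{ab}(\lambda)\in U\}$, unless it is a single point.
> 3. For each square, compute the intersection points of its segments by a plane sweep.
> 4. At each intersection point that is not a source point, form a quadruple from every two chords through it.
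> 5. Return the quadruples with $\Delta\le w$, without repetitions.

**Algorithm 1:** Listing by crossing chords.

**Lemma 2.** *Algorithm 1 returns every quadruple of defect at most $w$. It takes time $O((N^2/w+R)\log(2N/w))$, where $R$ is the number of quadruples of defect at most $10w$.*

*Proof.* Let $\Delta(Q)\le w$. Let $a,b$ index the two largest entries of $\alpha$, with sum $\sigma$, and let $a',b'$ be the other two indices. Each of the pairs $(\alpha_a,\alpha_b)/\sigma$ and $-(\alpha_{a'},\alpha_{b'})/\sigma$ has sum one. By Lemma 1 their entries are at most $2$ in absolute value, so they lie in $[-1,2]$.

These pairs therefore define points on the chords $ab$ and $a'b'$. The two points have the same source $\xi$, and their targets are at distance $\|\alpha\|_1\Delta(Q)/\sigma\le6w$. Both targets lie in the interior of a common square, so two segments stored under that square meet at $\xi$. No three sources are collinear, so $\xi$ is not a source point. Hence $Q$ is returned.

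Each chord meets $O(1/w)$ squares, so $O(N^2/w)$ segments are stored. Segments under the same square lie on distinct lines. For $M$ non-overlapping segments with $I$ intersection points, the sweep reports these points, and the segments through each, in time $O((M+I)\log M)$ [5, Section 2.1]. At most $2M$ of these points are source points.

Two chords through any other intersection point have disjoint endpoints. Their crossing gives a dependency $\alpha=(1-\lambda,\lambda,\lambda'-1,-\lambda')$ with $\|\alpha\|_1\ge2$. The square has diameter less than $20w$, so the resulting quadruple has defect at most $10w$. A quadruple has three pairings and a target lies in at most nine squares. Thus step 4 forms at most $27R$ quadruples, which also bounds the number of these intersection points. $\square$

### 2.2. Estimating the rate and the transformation

Algorithm 2 doubles the sample until it sees $K$ matches that agree. Its tolerance is set by the sample size alone. The constants $J$ and $K$ are chosen in Section 3.

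> **input:** A sequence of matches; exponent $\gamma$; integers $J<K$
> **output:** Estimates $\hat p$ and $\hat t$
>
> For $N=K,2K,4K,\dots$:
>
> 1. Take $N$ new matches and set $w=N^{-\gamma}$.
> 2. List the circuits with $\Delta\le w$ (Algorithm 1 in the planar case).
> 3. For each listed $Q$ and each pivot $i$, add $i$ to the *support* $S(B)$ of $B=Q\setminus\{i\}$. A support is created on first use and initially equals $B$.
> 4. Let $\hat k$ be the size of the largest support, or $0$ if there is none. If $\hat k<K$, go to the next round.
> 5. Output $\hat p=\hat k/N$.
> 6. Set $q=\hat k-J$. Among bases with $|S(B)|\ge q$, choose one for which the $q$-th smallest error of $t_B$ on $S(B)$ is least. Output $\hat t=t_B$ and stop.

**Algorithm 2:** Inlier rate estimation from the list.

Steps 3–6 are carried out by sorting, in time near-linear in the length of the list. As in [13], the rate is fixed first and the error is minimized afterwards. The next lemma uses the familiar choice of a simplex of maximal volume (compare [4]).

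**Lemma 3.** *Let $I$ be a set of at least $d+2$ matches with errors at most $r$ under some affine map. Suppose that every circuit in $I$ is listed. Then some basis $B\subseteq I$ has $S(B)\supseteq I$, and $t_B$ has error at most $(d+2)r$ on $I$.*

*Proof.* Take a basis $B\subseteq I$ of largest source volume. Every $i\in I\setminus B$ is a pivot of $B\cup\{i\}$, so $i\in S(B)$. The error bound follows from (1) and (2). $\square$

## 3. Theoretical Justification

### 3.1. Generative model

We use the model of [13], with an upper bound on the outlier density. Matches are independent and identically distributed.

- The source $x$ has an arbitrary law $f_1$ that gives zero mass to every hyperplane.
- Independently of $x$, the match is labeled an inlier with probability $p\in(0,1]$, and an outlier otherwise.
- An inlier satisfies $\mathrm{err}(t^\star,m)\le r$. Its noise law is otherwise arbitrary and may depend on $x$.
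- The target of an outlier has conditional density at most $\rho$ given $x$, where $\rho\ge1$.

The algorithm knows the bound $\rho$. It does not know $p$, $r$, $t^\star$ or any of the three laws.

Some bound on the noise is necessary. In the planar case, take uniform outliers and inlier noise uniform on discs of radius $\sqrt p$ inside the image. Any portion of the inliers can then be relabeled as outliers while keeping $\rho\le2$, so the data do not determine $p$. Thus noise $p^\gamma$ with $\gamma<1/2$ cannot be allowed.

### 3.2. Accidental agreements

Consider one round, and let $k$ be the number of its inliers. Throughout this subsection we condition on the sources and the labels. For $\gamma>1/c$, set

$$j=\Big\lceil\frac{d+2}{c\gamma-1}\Big\rceil,\qquad J=d+1+j .$$

**Lemma 4.** *Except with probability $C_0/N$, no support contains more than $J$ outliers. Here $C_0$ depends only on $d,c,\gamma,\rho$.*

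*Proof.* Fix a basis $B$ and condition on its targets. By (2), an outlier outside $B$ can join $S(B)$ only if its target falls in a given ball of radius $(d+2)w$. These events are independent, and each has probability $O(w^c)$. The probability that $j$ of them occur is $O((Nw^c)^j)=O(N^{-d-2})$. Sum over at most $N^{d+1}$ bases. $\square$

**Lemma 5.** *In the planar case, $\mathbb E R\le k^2N^2+3600\pi\rho\,N^4w^2$.*

*Proof.* At most $k^2N^2$ quadruples contain two or more inliers. Consider any other quadruple. Since $\sum_i\alpha_i=0$, no $|\alpha_i|$ exceeds $\|\alpha\|_1/2$. Hence some outlier $i$ has $|\alpha_i|\ge\|\alpha\|_1/6$, and this index is determined by the sources and labels. Given the other three targets, $\Delta\le10w$ confines $y_i$ to a disc of radius $60w$. $\square$

### 3.3. Inlier rate estimation

Let $N_+$ be the first round with $pN\ge2K$, so that $N_+<4K/p$. In the analysis we imagine that all rounds up to $N_+$ are carried out. Call a round *accurate* if $|\hat k-k|\le J$, and *critical* if $K/4<pN<4K$. There are at most four critical rounds.

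**Lemma 6.** *Let $0<\epsilon\le1/2$ and $K\ge8J/\epsilon$, and let $k\sim\mathrm{Bin}(N,p)$ in each round. Outside an event of probability at most $72/(\epsilon^2K)$, the following holds. If all rounds up to $N_+$ are accurate, then the algorithm stops in a critical round and $|\hat p-p|\le\epsilon p$.*

*Proof.* In a round with $pN\le K/4$, Chebyshev's inequality gives $\Pr(k\ge K/2)\le16pN/K^2$. These bounds sum to at most $8/K$. In a critical round it gives $\Pr(|k-pN|>\epsilon pN/2)\le16/(\epsilon^2K)$.

Exclude all these events. Before the critical rounds, $\hat k<K/2+J<K$. In a critical round,

$$|\hat k-pN|\le\epsilon pN/2+\epsilon K/8\le\epsilon pN.$$

In particular, $\hat k\ge K$ in round $N_+$. $\square$

We can now state the main result.

**Theorem 1.** *Fix $0<\epsilon\le1/2$, $\rho\ge1$ and $1/2<\gamma\le2/3$. There are constants $K$ and $C$, depending only on these, with the following property. Consider any planar instance of the model in which $t^\star$ is affine and $r\le p^\gamma/C$. With probability at least $1-\epsilon$, Algorithm 2*

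1. *reads at most $C/p$ matches and runs in time $C\,p^{-(4-2\gamma)}\log(2/p)$;*
2. *returns $\hat p$ with $|\hat p-p|\le\epsilon p$;*
3. *returns $\hat t$ such that a new inlier has $\mathrm{err}(\hat t,m)\le4r$ with probability at least $1-\epsilon$.*

*Proof.* We choose $K\ge 8J/\epsilon$ large and then $C$ large, so that the failure probabilities below sum to at most $\epsilon$.

*The rate.* If $C\ge(4K)^\gamma$, then $r\le w$ in every round up to $N_+$. By (1) and Lemma 2, all circuits of inliers are listed. Lemma 3 gives $\hat k\ge k$ when $k\ge d+2$, and otherwise $k\le J$. By Lemma 4, except with probability $\sum_N C_0/N\le2C_0/K$, every support in these rounds contains at most $J$ outliers. All the rounds are then accurate, and Lemma 6 gives the second claim. At most $2N_+<8K/p$ matches are read.

*The transformation.* In the final round, $k\ge K-J\ge d+2$ and $q=\hat k-J\le k$. The basis from Lemma 3 therefore competes in step 6, with value at most $(d+2)r=4r$. Hence $\hat t$ has error at most $4r$ on $q$ matches of one support. At least $q-J\ge k-2J\ge(1-\epsilon/2)k$ of them are inliers.

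The sets $\{m:\mathrm{err}(t,m)\le 4r\}$, with $t$ affine, are sublevel sets of quadratic polynomials. They thus have VC dimension bounded in terms of $d+c$. Given the labels, the inliers are independent samples from the inlier law. By the uniform law of large numbers [20], whenever $k\ge K-J$, their empirical frequencies on all these sets are within $\epsilon/2$ of the true probabilities, except with a probability that tends to zero as $K\to\infty$, uniformly over laws. Applying this to the critical rounds gives the third claim.

*The time.* Up to round $N_+$ we have $pN<4K$, so each fixed moment of $k$ is bounded in terms of $K$. By Lemmas 2 and 5, a round takes expected time

$$O\big((N^{2+\gamma}+N^{4-2\gamma})\log N\big)=O(N^{4-2\gamma}\log N),$$

since $\gamma\le2/3$. Summing over the rounds and applying Markov's inequality completes the first claim. $\square$

### 3.4. Optimality among voting schemes

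One might hope to do better by letting pairs vote for something other than the points of a chord. We show that no such choice helps.

A *voting scheme* is a finite family of *bins*, chosen independently of the data and possibly at random. A bin is an arbitrary Borel set of ordered tuples of one, two or three matches. Each tuple of distinct input matches *votes* for every bin that contains it. A *candidate* is an ordered pair of votes in the same bin, possibly one vote taken twice. It is a *witness* if it involves only inliers, and at least three distinct ones. The *cost* of a scheme is its expected number of candidates. Locating bins and verifying candidates are free.

Testing random triples and hashing their hypotheses, as in [9, 12, 21], can be expressed in this form. So can the procedure of Section 4.1.

The hard input has $N$ planar matches with independent uniform sources, of which a fixed number $k\ge4$ are inliers. Outlier targets are independent and uniform. The map $t^\star$ is drawn from a fixed bounded density on the six affine coefficients, supported on maps that send $[0,1]^2$ into $[1/4,3/4]^2$. The inlier noise is independent and uniform on a disc of radius $r\in[0,1/4]$.

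**Theorem 2.** *For large $N$, every voting scheme that has a witness with probability at least $1/2$ on this input has cost*

$$\Omega\big(\min\{N^3,\ \max\{N^{8/3},\,N^4r^2\}\}\big).$$

*The implied constant depends only on $k$ and the bound on the density of $t^\star$.*

For $r=N^{-\gamma}$ with $\gamma>1/2$, the exponent is $\max\{8/3,4-2\gamma\}$, matching Theorem 1.

The proof uses the X-ray transform $Xf(\ell)=\int_\ell f$, defined on lines $\ell$ with their motion-invariant measure. Drury [7] proved that $X$ is bounded from $L^a(\mathbb R^n)$ to $L^b$ when $1\le a<(n+1)/2$ and $n/a-(n-1)/b=1$. We need the case

$$\|Xf\|_3\le C\|f\|_{L^2(\mathbb R^4)}. \tag{3}$$

It plays the role that Fourier analysis on the cube plays in lower bounds for locality-sensitive hashing [14].

*Proof.* Let $W$ be the cost. Choose a constant $\tau>0$ so that the following event $G$ has probability at least $3/4$: for every ordered choice of four inliers, numbered $1,\dots,4$,

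$$|\det(x_2-x_1,x_3-x_1)|\ge\tau,\qquad|\det(x_2-x_1,x_4-x_3)|\ge\tau .$$

We bound the expected number of witnesses on $G$ by a multiple of $W$. The bounds are linear in $W$, so it suffices to prove them for fixed bins.

If a witness uses the vote of a triple, then that vote taken twice is also a witness. It is therefore enough to count witnesses on exactly three matches, and witnesses made of two disjoint pairs.

*Three matches.* Given their sources and noise, the targets of three inliers are an affine function of $t^\star$, with Jacobian $\det(x_2-x_1,x_3-x_1)^2$. On $G$, the law of three inliers is thus at most a constant times the law of three outliers. There are $\Theta(N^3)$ triples of outliers, and their candidates contribute to $W$. The expected number of these witnesses on $G$ is therefore $O(W/N^3)$.

*Two pairs, first bound.* If $r>0$, the target of a fourth inlier has conditional density at most $1/(\pi r^2)$. The same comparison bounds the expected number of witnesses made of two pairs by $O(W/(N^4r^2))$.

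*Two pairs, second bound.* Let $A\subseteq[0,1]^8$ be the set of pairs in one bin, and let $|A|$ be its volume. We claim that four given inliers satisfy

$$\Pr\big(G,\ (m_1,m_2)\in A,\ (m_3,m_4)\in A\big)=O(|A|^{4/3}). \tag{4}$$

Condition on the noise and put $z_i=(x_i,t^\star(x_i))$. The two membership conditions become $(z_1,z_2)\in A_1$ and $(z_3,z_4)\in A_2$, where $A_1,A_2$ are translates of $A$ intersected with $[0,1]^8$.

Write $u=z_2-z_1$ and $v=z_4-z_3$, and let $u',v'$ be their source parts. On $G$ the two lines meet at a point

$$z=z_1+\lambda u=z_3+\lambda' v,$$

whose source part we call $\xi$. We change variables from $(x_1,\dots,x_4,t^\star)$ to $(z,u,v,\lambda,\lambda')$. Both have fourteen coordinates. For the sources,

$$dx_1\,dx_2\,dx_3\,dx_4=|\det(u',v')|\,d\xi\,du'\,dv'\,d\lambda\,d\lambda'.$$

Given the sources, the map from $t^\star$ to the target parts of $z,u,v$ has Jacobian $\det(u',v')^2$. On $G$, the new variables thus have density $O(1/\tau)$. The probability in (4) is therefore $O(\int_{\mathbb R^4}F_1F_2)$, where

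$$F_i(z)=\int_{\mathbb R^4}\int_{\mathbb R}\mathbf 1_{A_i}\big(z-\lambda u,\ z+(1-\lambda)u\big)\,d\lambda\,du .$$

Let $\ell_{ab}$ denote the line through $a,b\in\mathbb R^4$. For $f\ge0$, Hölder's inequality gives

$$\int F_if=\int_{A_i}\frac{Xf(\ell_{ab})}{\|a-b\|}\,da\,db\le|A|^{2/3}\Big(\int_{[0,1]^8}\frac{Xf(\ell_{ab})^3}{\|a-b\|^3}\,da\,db\Big)^{1/3}.$$

By the Blaschke–Petkantschin formula [18, Section 7.2], $da\,db$ is a constant multiple of $|s-s'|^3\,ds\,ds'\,d\ell$, where $s,s'$ are the positions of $a,b$ along $\ell=\ell_{ab}$. The cubes cancel, and a line meets $[0,1]^4$ in length at most $2$. The last factor is therefore $O(\|Xf\|_3)$, which is $O(\|f\|_2)$ by (3). By duality, $\|F_i\|_2=O(|A|^{2/3})$. The Cauchy–Schwarz inequality now proves (4).

The outliers contribute $\Omega(N^2|A|+N^4|A|^2)$ expected candidates to this bin. This is $\Omega((N^2|A|)^{4/3})$, since $s+s^2\ge s^{4/3}$ for $s\ge0$. Summing (4) over the bins bounds the expected number of witnesses made of two pairs by $O(W/N^{8/3})$.

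Finally, $G$ and a witness occur together with probability at least $1/4$. Hence

$$\tfrac14\le O(W)\cdot\big(N^{-3}+\min\{N^{-8/3},\,N^{-4}r^{-2}\}\big). \qquad\square$$

## 4. Further Results

### 4.1. Affine maps in higher dimensions

Fix $d,c\ge2$ and let $e=\lfloor d/2\rfloor$.

**Theorem 3.** *Suppose that $t^\star:\mathbb R^d\to\mathbb R^c$ is affine and that $f_1$ has density at most $\rho$. Fix $1/c<\gamma\le(e+1)/(e+c)$. With the listing procedure below, the statement of Theorem 1 holds with time $C\,p^{-(d+2-c\gamma)}\log(2/p)$ and error $(d+2)r$. The constants now depend also on $d$ and $c$. At the largest $\gamma$, the exponent is*

$$d+1-\frac{e(c-1)}{e+c}.$$

| model | $d$ | $c$ | RANSAC exponent | new exponent | noise exponent $\gamma$ |
|---|---|---|---|---|---|
| 2D affine map | 2 | 2 | 3 | 8/3 | 2/3 |
| affine camera | 3 | 2 | 4 | 11/3 | 2/3 |
| 3D affine map | 3 | 3 | 4 | 7/2 | 1/2 |
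| affine map of $\mathbb R^d$, $d$ even | $d$ | $d$ | $d+1$ | $2(d+2)/3$ | $(d+2)/(3d)$ |

*Table 1. Exponents of $1/p$ in Theorem 3.*

*Proof.* We describe a replacement for Algorithm 1, show that it lists the circuits of inliers, and bound its cost.

*The procedure.* Let $D=2e+c$. If $d$ is even, put $Z_i=(1,x_i,y_i)\in\mathbb R^{D+1}$. If $d$ is odd, repeat the procedure for each *anchor* match $a$, with $Z_i=m_i-m_a\in\mathbb R^{D+1}$ for $i\ne a$.

Let $\tau>0$ be a small constant and $C_1$ a large one, both fixed below. Take a grid of mesh at most $w$, with $O(w^{-e})$ points, on the boundary of $[-1,1]^{e+1}$. Let $\Gamma$ consist of its points $\beta$ with $\min_l|\beta_l|\ge\tau$ and, when $d$ is even, $|\sum_l\beta_l|\ge\tau$.

For each ordered $(e+1)$-tuple $T$ of distinct matches and each $\beta\in\Gamma$, form $v=\sum_l\beta_lZ_{T_l}$. If $\|v\|\ge\tau$, call $v/\|v\|$ a *key* of $T$. The bins are the cubes of side $2C_1w$ with corners in $C_1w\mathbb Z^{D+1}$. A tuple votes once for each cube that contains one of its keys.

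Inspect every pair of votes in a common cube. If the two tuples are disjoint, their union is a circuit, once the anchor is added for odd $d$. List it if its defect is at most $w$, and remove repetitions. Rounds with $N$ below a constant are handled by brute force, so we may assume that $w$ is small compared with $\tau$.

*Completeness.* Suppose that every basis of inliers has $|\det[(1,x_i)]_i|\ge\tau_0$, where $0<\tau_0\le 1$. Let $Q$ be a circuit of inliers, so that $\Delta(Q)\le r\le w$. By Cramer's rule we can scale its dependency so that $\tau_0\le|\alpha_i|\le C_d$, with $C_d$ depending only on $d$.

For even $d$, let $I$ index the $e+1$ largest entries and let $I'$ index the rest. For odd $d$, choose any anchor $a\in Q$ and split the rest into halves $I,I'$. In both cases the vectors

$$u=\sum_{i\in I}\alpha_iZ_i,\qquad u'=-\sum_{i\in I'}\alpha_iZ_i$$

satisfy $\|u-u'\|=\|\alpha\|_1\Delta(Q)=O(w)$.

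Both have norm $\Omega(\tau_0^2)$. For even $d$, Lemma 1 shows that their first coordinate is at least $\|\alpha\|_\infty/2$. For odd $d$, the vectors $x_i-x_a$ of either half are among the columns of a $d\times d$ matrix with bounded entries and determinant at least $\tau_0$ in absolute value. Its least singular value is $\Omega(\tau_0)$, which gives the bound.

Take $\tau$ to be a small multiple of $\tau_0^2$. The coefficient vectors $\alpha_I/\|\alpha_I\|_\infty$ and $-\alpha_{I'}/\|\alpha_{I'}\|_\infty$ then meet all the conditions on $\beta$ and $v$, with $2\tau$ in place of $\tau$. Rounding them to the grid produces keys within $O(w/\tau)$ of each other. For large $C_1$ these keys share a cube, and $Q$ is listed.

*Cost.* The total number of keys, and of votes, is

$$O(N^{d-2e}\cdot N^{e+1}w^{-e})=O(N^{d+2-c\gamma}),$$

since $(e+c)\gamma\le e+1$. To count pairs of votes, condition on the labels. For each vote, at most $(k+e+1)^{e+1}$ tuples have the same set of outliers as the voter. Such pairs cost only this additional factor.

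In any other pair, one tuple, say $T$, contains an outlier $i$ absent from the other. Fix the two coefficient vectors and all matches except $m_i$. The match $m_i$ has density at most $\rho^2$, and its coefficient is at least $\tau$ in absolute value. We claim that the two keys share a cube with probability $O(w^D)$.

For odd $d$, the vector $v$ of $T$ is bounded and has bounded density in $\mathbb R^{D+1}$. A collision confines it to a cone of aperture $O(w)$, which proves the claim. For even $d$, its first coordinate is fixed and at least $\tau$ in absolute value. The other $D$ coordinates are bounded, have bounded density, and are Lipschitz functions of the key. A collision confines them to a set of diameter $O(w)$, which again proves the claim.

The expected number of these pairs, over all anchors, is therefore

$$O(N^{d+2}\,w^{-2e}\,w^D)=O(N^{d+2-c\gamma}).$$

*Conclusion.* Choose $K$ as in Theorem 1. This choice does not depend on $\tau_0$, because only circuits of defect at most $w$ are listed. Up to round $N_+$, the expected number of inlier bases is at most $2(4K)^{d+1}$. Each violates the determinant bound with probability at most $\rho^{d+1}\mathrm{Vol}\{|\det|<\tau_0\}$, which tends to zero with $\tau_0$. A small constant $\tau_0$ thus makes this additional failure probability as small as we wish. The rest of the proof of Theorem 1 applies unchanged. $\square$

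For $d=c=2$, this procedure is a voting scheme in the sense of Section 3.4, and the calculation above bounds its number of candidates by $O(N^{4-2\gamma})$. Hence the exponents in Theorem 2 are attained within the class to which it applies.

### 4.2. 2D homographies and other smooth maps

A smooth map is nearly affine on a small window, and in our model every source window has the same inlier rate. With more matches, the rate can therefore be estimated without choosing a family of transformations.

**Theorem 4.** *Consider the planar model, where $t^\star$ is any $C^2$ map whose first and second derivatives on $[0,1]^2$ have norm at most a known $L\ge1$. For each $0<\epsilon\le1/2$ there are a constant $C=C(\epsilon,\rho,L)$ and an algorithm with the following property. If $r\le p^{9/16}/C$, then with probability at least $1-\epsilon$ it reads at most $Cp^{-13/8}$ matches, runs in time $Cp^{-13/8}\log(2/p)$, and returns $\hat p$ with $|\hat p-p|\le\epsilon p$.*

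Equivalently, near-linear time suffices for $n$ matches once the expected number of inliers is a large multiple of $n^{5/13}$.

*Proof.* We change the way Algorithm 2 computes $\hat k$. In round $N$, set

$$h=1/\lceil N^{5/16}\rceil,\qquad H=8Lh,\qquad w=N^{-1/4}.$$

Read $N/h^2=O(N^{13/8})$ new matches and divide the source image into $h^{-2}$ squares of side $h$. Some square contains at least $N$ sources. Keep its first $N$ matches. The selection depends only on the sources, so $k\sim\mathrm{Bin}(N,p)$, and the conditional laws of the targets are unchanged.

Cover the target image by the $O(N^{5/8})$ square *windows* of side $H$ with corners in $(H/2)\mathbb Z^2$. For each window, take the kept matches whose targets lie in it, rescale the window to $[0,1]^2$, and compute supports with tolerance $w$. Let $\hat k$ be the largest support size over all windows.

For large $K$ and $C$, we have $r\le N^{-9/16}\le h$ up to round $N_+$. All inlier targets are within $2Lh$ of the image of the center of the source square, so one window contains them all. On that square, $t^\star$ is within $Lh^2/4$ of its tangent affine map. The rescaled error of an inlier under this map is at most $(Lh^2/4+r)/H\le w$. By (1) and Lemmas 2 and 3, $\hat k\ge k$ whenever $k\ge4$.

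In the original units, every member of a support $S(B)$ has error at most $4wH=O(N^{-9/16})$ under $t_B$. The proof of Lemma 4 applies with $\gamma=9/16$, and gives $\hat k\le k+35$ except with probability $O(1/N)$. Lemma 6, with $J=35$, now gives the claims on $\hat p$ and on the number of matches.

It remains to bound the time. Condition on the sources and labels, and fix a window with population $n_0$. Each outlier lands in it independently with probability $O(H^2)$, and $NH^2=O(N^{3/8})$. Hence $\mathbb En_0^2=O(k^2+N^{3/4})$.

At most $k^2n_0^2$ quadruples in the window contain two or more inliers. For any other quadruple to have rescaled defect at most $10w$ in this window, the outlier chosen in Lemma 5 must land in a disc of radius $60wH$, and its other outliers must land in the window. The expected number of these quadruples is

$$O\big(((NH^2)^4+k(NH^2)^3)\,w^2\big)=O((k+1)N).$$

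The moments of $k$ are bounded and $N^{3/4}/w=N$. By Lemma 2, a window therefore costs $O(N\log N)$ in expectation, and a round costs $O(N^{13/8}\log N)$. Summing over the rounds and applying Markov's inequality finishes the proof. $\square$

Most of the gain over $p^{-4}$ here comes from localization. A cubic subroutine in each window would balance at exponent $5/3$, and the chords lower this to $13/8$.

## 5. Discussion and Future Work

For affine maps between spaces of dimension at least two, with random outliers and small noise, the size of a minimal sample does not determine the cost of robust fitting. In the plane, the exponent of voting schemes is exactly $\max\{8/3,4-2\gamma\}$ at noise level $p^\gamma$ with $\gamma>1/2$. These results are asymptotic. We have not optimized the constants, and we report no experiments.

The randomness of the outliers is a real restriction. Lemmas 2 and 3 hold for every input in general position, but structured outliers can make the list long or form a large support of their own. Theorem 2 concerns voting schemes only, and does not exclude a faster algorithm of another kind.

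The main open case is the planar homography with $O(1/p)$ matches. Two matches determine an affine map along their entire line, whereas for a homography they leave one parameter free, so chords are not available. The method also gives no saving when a match imposes a single constraint, as in epipolar geometry.
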